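# Exact Linear Programs for a Class of Multi-Stage Distributionally Robust Problems with Supermodular Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Qi and Zhang reduced two-stage distributionally robust problems with supermodular recourse cost and mean–MAD information to a linear program on a chain of $2n+1$ points per scenario. We extend their theorem to any number of stages. We assume that the uncertainty is on the right-hand side and that the scenario is observed before recourse begins. We also assume that every stage is *monotone supermodular*, which for a single recourse stage is ordinary supermodularity. The new linear program uses the same chain. In place of nonanticipativity constraints, it requires each quantity linking two stages to be nondecreasing along the chain. It always yields an upper bound and an implementable policy. It is exact for all such data if and only if no stage observes uncertainty on the far side of a link that it sets. This covers fully adaptive problems in which each stage inherits at most one scalar, and forests of stages that observe only what happens upstream. We also characterize monotone supermodularity through the constraint matrices, and show that the fully adaptive problem is #P-hard when stages inherit two scalars.

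*Key words:* distributionally robust optimization; multi-stage optimization; supermodularity; information structure

## 1. Introduction

Operational uncertainty is seldom resolved all at once. A depot decides how much stock to keep before next week's demands are known, and a reservoir releases water before the needs downstream are known. Planners can often estimate the mean and dispersion of each uncertain quantity, but not the dependence among them. Distributionally robust optimization (DRO) then seeks an adaptive policy that performs best under the worst distribution consistent with the estimates.

For one recourse stage, Long et al. (2024) obtain an exact solution. Their ambiguity set specifies supports, means and bounds on mean absolute deviations (MADs) for $n$ uncertain parameters in each of $K$ scenarios. When the recourse cost is supermodular, the worst case in each scenario lies on a fixed chain of $2n+1$ points, and the problem becomes a linear program (their Theorem 1). They leave open whether the approach extends to several periods.

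The chain is in general no longer the right distribution when information arrives gradually. Suppose $\tilde z_1,\tilde z_2\in[0,1]$ have mean $1/2$. We choose $s$ after seeing $\tilde z_1$, and then pay $|s+\tilde z_2|$. The chain puts mass $1/2$ on $(0,0)$ and on $(1,1)$. Under this distribution $\tilde z_1$ reveals $\tilde z_2$, so a nonanticipative policy pays nothing. The true value is $1/2$, because the two parameters may be independent fair bits. Now require that the value of $s$ at $(0,0)$ be at most its value at $(1,1)$. The calculation on the chain then gives $1/2$. We show that this repair works for a large class of problems.

Exact results for many stages mostly concern affine policies. Bertsimas et al. (2010) prove that such policies are optimal for a one-dimensional system with interval disturbances and a worst-case objective. Iancu et al. (2013) derive and extend this result through supermodularity. Their use of monotone optimal responses and of interpolation along a chain is the closest precedent for our policy construction. In DRO, Bertsimas et al. (2019) use lifted affine rules as approximations. Georghiou et al. (2021) and Murthy and Padmanabhan (2026) identify settings in which affine rules are optimal. In the class studied here, even segregated affine rules can be suboptimal (Long et al. 2024, Appendix A.2). We therefore interpolate only the cost-to-go and reoptimize at every stage.

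A second line of work restricts the dependence over time. Postek et al. (2018) combine mean–MAD information with independence, which leads to $3^n$ realizations. Xin and Goldberg (2022) and Leng et al. (2026) study inventory problems with martingale demand. Without such restrictions, supermodularity has been used for static and two-stage problems by Agrawal et al. (2010), Chen et al. (2022) and Natarajan et al. (2023). We know of no earlier exact formulation of polynomial size for many stages with general supermodular linear recourse.

The contributions are the following.

1. For monotone supermodular stages and an observed scenario, we give a linear program on the two-stage chain that bounds the multi-stage problem from above. It is exact when every link is *screened* (Definition 2). It then yields an optimal policy, and a companion program yields a least favorable distribution in each scenario. With one recourse stage, the result is Theorem 1 of Long et al. (2024).
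2. We give a necessary and sufficient matrix condition for a stage to be monotone supermodular for all costs and right-hand sides. Network flow stages with uncertain demands satisfy it.
3. For every pattern of links and information with an unscreened link, the linear program is inexact on some instance. With full information and two links between consecutive stages, the problem is #P-hard.

Section 2 develops the reformulation and Section 3 the matrix condition. Section 4 establishes the limits of the result, Section 5 gives applications, and Section 6 concludes. All proofs are in the Appendix.

*Notation and convention.* We write $[T]=\{1,\dots,T\}$. Vector inequalities, the meet $\wedge$ and the join $\vee$ are componentwise. A function $H$ with values in $\mathbb R\cup\{\infty\}$ is supermodular if $H(w')+H(w'')\le H(w'\wedge w'')+H(w'\vee w'')$ for all $w',w''$. Subscripts $t,u$ denote stages, $e,f$ denote links, and $l$ denotes a coordinate. The $l$-th unit vector is $\mathbf 1_l$. Random quantities carry a tilde.

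## 2. Tractability of Multi-Stage Problems

### 2.1. Model

A here-and-now decision $x\in\mathcal X$ is followed by recourse stages $1,\dots,T$. The uncertain vector $z=(z_1,\dots,z_T)\in\mathbb R^n$ has one block per stage, and stage $t$ chooses a vector $y_t$.

Stages interact through a finite set $E$ of *links*. Link $e$ runs from stage $o(e)$ to a later stage $h(e)$ and carries the scalar $s_e=d_e^\top y_{o(e)}$. Parallel links are allowed. Let $E_t^-$ and $E_t^+$ be the links entering and leaving stage $t$. The constraints of that stage are

$$W_tx+U_ty_t\ge V_tw_t+v_t^0,\qquad w_t=\big((s_e)_{e\in E_t^-},\,z_t\big).\tag{1}$$

We call $w_t$ the *input* of the stage. Every multi-stage linear program with right-hand-side uncertainty can be written in this way.

We use the ambiguity set $\mathcal F$ of Long et al. (2024). A scenario $\tilde k\in[K]$ has a probability vector in the nonempty polytope $\mathcal Q=\{q\ge0: Rq\le\nu\}$, which lies in the probability simplex. Given $\tilde k=k$, the distribution of $\tilde z$ is any member of

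$$\mathcal F^k=\Big\{\mathbb P:\ \mathbb P(\underline z^k\le\tilde z\le\bar z^k)=1,\ \ \mathbb E_{\mathbb P}[\tilde z]=\mu^k,\ \ \mathbb E_{\mathbb P}|\tilde z_l-\mu_l^k|\le\delta_l^k\ \ \forall l\in[n]\Big\}.\tag{2}$$

As in that paper, each coordinate either is constant, with $\underline z_l^k=\bar z_l^k$, or has $\underline z_l^k<\mu_l^k<\bar z_l^k$ and $\delta_l^k>0$. The moments are not conditioned on past observations, so any dependence across stages is allowed.

Stage $t$ observes the scenario and the blocks $z_u$ with $u\in I_t$. The *information set* $I_t\subseteq[t]$ contains $t$ and every stage from which a directed path of links leads to $t$. We speak of *upstream information* if it contains nothing else, and of *full information* if $I_t=[t]$.

A feasible *policy* consists of bounded Borel functions $y_t(k,(z_u)_{u\in I_t})$ that satisfy (1) for all $k$ and all $z\in[\underline z^k,\bar z^k]$. The policy is chosen at the outset, and the problem is

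$$\inf_{x\in\mathcal X,\ \text{feasible policies}}\ \ a^\top x+\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\Big[\sum_{t\in[T]}b_t^\top y_t\Big].\tag{3}$$

We assume that its optimal value is finite. No solution of the homogeneous version of (1) can then have negative total cost, since multiples of it could be added to a feasible policy. Hence, for each $x$, the total cost is bounded below on the supports.

Two definitions describe the problems that we can solve. The first concerns a single stage. Fix $x$, let $D_t$ be the matrix with rows $d_e^\top$, $e\in E_t^+$, and put

$$G_t(w,\sigma)=\min\{b_t^\top y:\ W_tx+U_ty\ge V_tw+v_t^0,\ D_ty=\sigma\}.$$

This function is polyhedral, and by the preceding paragraph it never equals $-\infty$. A *terminal cost* is a function $J(\sigma)=\sum_{e\in E_t^+}J_e(\sigma_e)$ in which each $J_e$ is closed, proper and convex, with $J_e(r)/|r|\to\infty$ as $|r|\to\infty$. Define

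$$H_{t,J}(w)=\min_\sigma\ \{G_t(w,\sigma)+J(\sigma)\}.\tag{4}$$

Where this value is finite, the minimizers form a nonempty compact convex set. Let $\sigma_{t,J}(w)$ be the minimizer of least Euclidean norm.

**Definition 1.** Stage $t$ is *monotone supermodular* if, for every $x\in\mathcal X$ and every terminal cost $J$,

(a) $H_{t,J}$ is supermodular, and

(b) $\sigma_{t,J}(w')\le\sigma_{t,J}(w'')$ whenever $w'\le w''$ and both are defined.

For a stage without outgoing links, (b) is void and (a) says that the optimal cost is supermodular in the input.

The second definition concerns the links. Delete link $e$, ignore the directions of the other links, and let $B_e$ be the connected component containing $h(e)$. We call $B_e$ the *far side* of $e$.

**Definition 2.** Link $e$ is *screened* if $I_{o(e)}\cap B_e=\emptyset$.

A link on an undirected cycle is not screened, because its far side contains $o(e)$.

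### 2.2. A fixed scenario

For each nonconstant coordinate, let

$$\hat\delta_l^k=\min\Big\{\delta_l^k,\ \frac{2(\bar z_l^k-\mu_l^k)(\mu_l^k-\underline z_l^k)}{\bar z_l^k-\underline z_l^k}\Big\}.$$

This is the largest MAD attainable in $\mathcal F^k$ (Ben-Tal and Hochman 1972). There is a unique distribution on $\{\underline z_l^k,\mu_l^k,\bar z_l^k\}$ with mean $\mu_l^k$ and MAD $\hat\delta_l^k$. Algorithm 1 of Long et al. (2024) couples these marginals comonotonically. It returns a chain $z^{k,1}\le\dots\le z^{k,2n+1}$ with probabilities $p_i^k$, some of which may vanish. We use two properties of this chain.

- **(F1)** Its smallest and largest points of positive probability are $\underline z^k$ and $\bar z^k$.
- **(F2)** Every distribution with the same one-dimensional marginals belongs to $\mathcal F^k$. Moreover, $\mathbb E_{\mathbb P}[\lambda(\tilde z)]\le\sum_ip_i^k\lambda(z^{k,i})$ for every $\mathbb P\in\mathcal F^k$ and every finite separable convex function $\lambda$.

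To see the last inequality, bound each summand of $\lambda$ by its three-point interpolant. This interpolant is an affine function plus a nonnegative multiple of $|z_l-\mu_l^k|$.

For the rest of this subsection, fix $x$ and $k$ and suppress them. Discard the points of probability zero, and label the others $z^1\le\dots\le z^N$. We first study a relaxation in which the value $s_e^i$ received through a link may differ from the value $d_e^\top y^i_{o(e)}$ sent into it. With $w_t^i=((s_e^i)_{e\in E_t^-},z_t^i)$, it reads

$$\begin{aligned}
\min_{y,s}\quad&\sum_{i\in[N]}p_i\sum_{t\in[T]}b_t^\top y_t^i\\
\text{s.t.}\quad&W_tx+U_ty_t^i\ge V_tw_t^i+v_t^0,&&t\in[T],\ i\in[N],\\
&s_e^1\le\dots\le s_e^N,&&e\in E,\\
&\sum_{i\ge j}p_i\big(d_e^\top y_{o(e)}^i-s_e^i\big)\le0,&&e\in E,\ j\in[N],\ \text{with equality for }j=1.
\end{aligned}\tag{5}$$

Two lemmas turn a solution of (5) into a policy. The first is a form of the greedy construction for supermodular functions (see Lovász 1983).

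**Lemma 1.** *Let $H$ be convex and supermodular, and let $w^1\le\dots\le w^N$ with $H(w^1)$ and $H(w^N)$ finite. There are convex piecewise linear functions $\phi_l:[w_l^1,w_l^N]\to\mathbb R$ such that $H(w)\le H(w^1)+\sum_l\phi_l(w_l)$ on $[w^1,w^N]$, with equality at every $w^i$.*

The second lemma shows that a stage gains nothing from the relaxation.

**Lemma 2.** *Let stage $t$ be monotone supermodular, let $J$ be a terminal cost, and let $w^1\le\dots\le w^N$. Suppose that $G_t(w^i,\sigma^i)$ and $J(\hat\sigma^i)$ are finite for all $i$. Suppose also that $\sum_{i\ge j}p_i(\sigma^i-\hat\sigma^i)\le0$ for all $j$, with equality for $j=1$. Then*

$$\sum_ip_iH_{t,J}(w^i)\le\sum_ip_i\big[G_t(w^i,\sigma^i)+J(\hat\sigma^i)\big].$$

Applying the lemmas backward in time attaches a convex cost-to-go to every link.

**Proposition 1.** *Suppose every stage is monotone supermodular, and let (5) have a feasible solution of cost $C$. Then there are a feasible policy and a separable convex function $\lambda$ such that:*

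1. *$y_t$ depends only on the input $w_t$, and every link value is a nondecreasing function of $z$;*
2. *the total cost is at most $\lambda(z)$ for all $z\in[\underline z,\bar z]$;*
3. *$\sum_ip_i\lambda(z^i)\le C$.*

The construction solves polynomially many linear programs. The resulting policy solves problem (4) once at each stage, with a piecewise linear $J$. Relatively complete recourse is not required.

For the lower bound, each stage draws its own index on the chain. The indices of linked stages are coupled so that the price of the link is a martingale, in the spirit of Rockafellar and Wets (1976).

**Proposition 2.** *Suppose every link is screened and some policy is feasible. Then (5) is feasible. If its optimal value $C$ is finite, there is $\mathbb P^*\in\mathcal F^k$ under which every feasible policy has expected total cost at least $C$.*

The distribution $\mathbb P^*$ may have exponentially many atoms. It is nevertheless described by one $N\times N$ matrix per link, obtained from an optimal dual solution of (5).

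### 2.3. An uncertain scenario

We now combine the scenarios. Let $R_k$ be the $k$-th column of $R$, and write $w_t^{k,i}=\big((d_e^\top y_{o(e)}^{k,i})_{e\in E_t^-},\,z_t^{k,i}\big)$. Consider

$$\begin{aligned}
\min\quad&a^\top x+\nu^\top\omega\\
\text{s.t.}\quad&R_k^\top\omega\ge\sum_{i\in[2n+1]}p_i^k\sum_{t\in[T]}b_t^\top y_t^{k,i},&&k\in[K],\\
&W_tx+U_ty_t^{k,i}\ge V_tw_t^{k,i}+v_t^0,&&k\in[K],\ t\in[T],\ i\in[2n+1],\\
&d_e^\top y_{o(e)}^{k,i}\le d_e^\top y_{o(e)}^{k,i+1},&&k\in[K],\ e\in E,\ i\in[2n],\\
&\omega\ge0,\quad x\in\mathcal X.
\end{aligned}\tag{6}$$

Apart from the condition $x\in\mathcal X$, this is a linear program with $K(2n+1)$ copies of the deterministic problem.

**Theorem 1.** *Suppose every stage is monotone supermodular.*

1. *Every feasible solution of (6) yields a feasible policy for (3) with the same $x$ and no larger objective value. In this policy, stage $t$ uses only the scenario and its own input.*
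2. *If, in addition, every link is screened, then (3) and (6) have the same value for each fixed $x\in\mathcal X$. In particular, an optimal solution of (6) yields an optimal first-stage decision and an optimal policy.*

When $T=1$ there are no links, and observing the scenario has no value. The hypothesis and the linear program are then those of Theorem 1 in Long et al. (2024).

Screening takes a simple form under the two extreme information structures.

**Corollary 1.** *Under full information, all links are screened if and only if each stage has at most one incoming link. Under upstream information, all links are screened if and only if the links form a forest when their directions are ignored. In both cases, (6) is then exact for monotone supermodular stages.*

Neither case limits the dimension of $z_t$ or $y_t$, or the number of links leaving a stage. The second case also allows any number of links to enter a stage.

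The proofs use the ambiguity set only through (F1) and (F2). Theorem 1 therefore also holds when each $\mathcal F^k$ prescribes finitely supported marginals. The chain is then their comonotone coupling, and $[\underline z^k,\bar z^k]$ is the smallest box containing it.

## 3. Conditions for monotone supermodularity

Definition 1 involves all terminal costs, but it can be verified from the matrices alone. We drop the index $t$ and set

$$\mathcal L=\{(\eta,\theta):\ U^\top\eta+D^\top\theta=0\}.$$

A nonzero vector of $\mathcal L$ is *elementary* if its support is minimal among the nonzero vectors of $\mathcal L$.

**Theorem 2.** *The following statements are equivalent.*

1. *The stage is monotone supermodular for all $W$, all $v^0$, and all $b$ such that $G>-\infty$.*
2. *For every elementary vector $(\eta,\theta)$ of $\mathcal L$ with $V^\top\eta\ne0$, the vector $(V^\top\eta,-\theta)$ is nonnegative or nonpositive.*

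Without outgoing links, this restates Theorem 2 of Long et al. (2024) in terms of elementary vectors. Our proof of property (a) follows their argument. The sign of $\theta$ is the new requirement, and it yields property (b).

## 4. Limits of the reformulation

Screening cannot be weakened in Theorem 1, even for stages that pass the test of Theorem 2.

**Theorem 3.** *Fix links and information sets such that some link is not screened. There is an instance with these links and information sets, with $K=1$ and all stages satisfying condition 2 of Theorem 2, in which the value of (6) exceeds the value of (3).*

Thus (6) is exact for all monotone supermodular data on a given structure if and only if all links are screened. Under full information, this means at most one incoming link per stage. With two incoming links, no efficient exact method should be expected.

**Theorem 4.** *Computing the value of (3) is #P-hard. This holds with $K=1$, full information, one uncertain parameter per stage, two links from each stage to the next and no other links, and all stages satisfying condition 2 of Theorem 2.*

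In the proof, one link carries a forecast whose errors are penalized. This makes independence the worst case, and the other link then encodes a counting problem.

## 5. Applications

### 5.1. Network stages

We call a stage a *network stage* if it has the following form.

- The variables $y_\alpha$ are arc flows. The constraints are bounds on flows and node constraints $\sum_\alpha A_{v\alpha}y_\alpha\ge\text{demand}_v$ or $\sum_\alpha A_{v\alpha}y_\alpha=\text{demand}_v$.
- Each column of $A$ has at most one positive entry and at most one negative entry.
- The input $w$ appears only in the demands, with nonnegative coefficients. The decision $x$ may appear in any constraint.
- Each outgoing link carries $A_{v\alpha}y_\alpha$ for an arc $\alpha$ whose only nonzero entry is $A_{v\alpha}$.

A link thus records a net inflow. Stock sent forward gives a negative link value, which the receiving stage treats as negative demand. Gains and losses on arcs are allowed, and parallel arcs model convex piecewise linear costs. The next result is related to the monotonicity theory of Granot and Veinott (1985).

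**Proposition 3.** *Every network stage satisfies condition 2 of Theorem 2.*

### 5.2. Multi-period lot-sizing with a depot

Consider $m$ stores and one depot over $T$ periods. Allocations and capacities are reserved in advance through $x$. In each period the planner observes the $m$ demands, replenishes the depot, and ships over a capacitated network. Only the depot carries stock to the next period.

Each period is a network stage, and the links form a path. By Corollary 1, program (6) gives an optimal fully adaptive policy. It uses $2mT+1$ demand trajectories per scenario, whereas the tree of three-point demands has $3^{mT}$ leaves.

### 5.3. Merging and branching systems

Consider a quantity of water passing through a basin in which tributaries merge and canals branch off, with no undirected cycle. Each site allocates water over a local network with uncertain net demands. It knows only what has happened at its own site and upstream.

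The second case of Corollary 1 applies. Although the sites hold different information, program (6) gives an optimal joint policy. Each site needs only the scenario, its incoming flows and its local demands.

## 6. Conclusion

For monotone supermodular stages and screened links, the chain that solves the two-stage problem also solves the multi-stage problem, once link values are sorted along it. The condition on the links is necessary for this formulation, and the fully adaptive problem is #P-hard with two inherited scalars. Our results assume continuous recourse and a scenario that is observed before recourse begins. Integer recourse, and scenarios that must be inferred from observations, remain open.

## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2010. Correlation robust stochastic optimization. *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*, 1087–1096.

Ben-Tal, A., E. Hochman. 1972. More bounds on the expectation of a convex function of a random variable. *Journal of Applied Probability* **9**(4) 803–812.

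Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2) 363–394.

Bertsimas, D., M. Sim, M. Zhang. 2019. Adaptive distributionally robust optimization. *Management Science* **65**(2) 604–618.

Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Operations Research* **70**(3).

Dyer, M. E., A. M. Frieze. 1988. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing* **17**(5) 967–974.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2021. On the optimality of affine decision rules in robust and distributionally robust optimization. *Optimization Online*.

Granot, F., A. F. Veinott. 1985. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* **10**(3) 471–497.

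Hanasusanto, G. A., D. Kuhn, W. Wiesemann. 2016. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming* **159** 557–569.

Iancu, D. A., M. Sharma, M. Sviridenko. 2013. Supermodularity and affine policies in dynamic robust optimization. *Operations Research* **61**(4) 941–956.

Leng, J., D. Z. Long, L. Ran, C. Xie. 2026. Distributionally robust dynamic inventory control: Automatic recovery under martingale demand. arXiv:2611.04961.

Long, D. Z., J. Qi, A. Zhang. 2024. Supermodularity in two-stage distributionally robust optimization. *Management Science*, doi:10.1287/mnsc.2023.4748.

Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, 235–257.

Murthy, K., D. Padmanabhan. 2026. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120.

Natarajan, K., D. Padmanabhan, A. Ramachandra. 2023. Distributionally robust optimization through the lens of submodularity. arXiv:2312.04890.

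Postek, K., A. Ben-Tal, D. den Hertog, B. Melenberg. 2018. Robust optimization with ambiguous stochastic constraints under mean and dispersion information. *Operations Research* **66**(3) 814–833.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Rockafellar, R. T., R. J.-B. Wets. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study* **6** 170–187.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36**(2) 423–439.

Xin, L., D. A. Goldberg. 2022. Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research*, doi:10.1287/moor.2021.1213.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Any vertex of the box $[w^1,w^N]$ and the opposite vertex have meet $w^1$ and join $w^N$. So $H$ is finite at all vertices by supermodularity, and on the whole box by convexity.

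Let $\Gamma_l=\{w_l^1,\dots,w_l^N\}$ and $\Gamma=\prod_l\Gamma_l$. Refine the given chain to a chain $w^1=c^0\le\dots\le c^m=w^N$ in which each step raises one coordinate to the next value of its grid. If step $j$ raises coordinate $l$ from $r$ to $r^+$, set

$$\phi_l(r^+)-\phi_l(r)=H(c^j)-H(c^{j-1}),$$

starting from $\phi_l(w_l^1)=0$. Equality then holds in the lemma at every $c^j$.

Take $w\in\Gamma$ and consider step $j$. If $w_l\le r$, then $w\wedge c^j=w\wedge c^{j-1}$. Otherwise $w\wedge c^j$ and $c^{j-1}$ have meet $w\wedge c^{j-1}$ and join $c^j$, so

$$H(w\wedge c^j)-H(w\wedge c^{j-1})\le\phi_l(r^+)-\phi_l(r).$$

Summing over $j$ proves the inequality on $\Gamma$. Extend each $\phi_l$ by linear interpolation. On each grid cell $H-\sum_l\phi_l$ is convex, so the inequality extends from the vertices to the cell.

Finally, the function

$$r\mapsto\max\Big\{H(w)-H(w^1)-\sum_{l'\ne l}\phi_{l'}(w_{l'}):\ w_l=r,\ \ w_{l'}\in\Gamma_{l'}\ \text{for } l'\ne l\Big\}$$

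is convex. It agrees with $\phi_l$ on $\Gamma_l$, because every value in $\Gamma_l$ occurs in some $c^j$. Hence its interpolant $\phi_l$ is convex. □

### A.2. Proof of Lemma 2

First let $J$ be finite and differentiable. Put $\tau^i=\sigma_{t,J}(w^i)$ and $\gamma^i=\nabla J(\tau^i)$. Property (b) and the separable convexity of $J$ give $\gamma^1\le\dots\le\gamma^N$. By optimality, $-\gamma^i$ is a subgradient of $G_t(w^i,\cdot)$ at $\tau^i$. Adding the subgradient inequalities for $G_t$ and $J$ gives

$$G_t(w^i,\sigma^i)+J(\hat\sigma^i)\ge H_{t,J}(w^i)+(\gamma^i)^\top(\hat\sigma^i-\sigma^i).$$

The claim follows, since summation by parts yields

$$\sum_ip_i(\gamma^i)^\top(\hat\sigma^i-\sigma^i)=\sum_{j\ge2}(\gamma^j-\gamma^{j-1})^\top\sum_{i\ge j}p_i(\hat\sigma^i-\sigma^i)\ge0.$$

For general $J$, use the Moreau envelopes $J_e^m(r)=\min_{r'}\{J_e(r')+m(r-r')^2\}$. They define finite differentiable terminal costs $J^m$ that increase pointwise to $J$. The first case gives

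$$\sum_ip_iH_{t,J^m}(w^i)\le\sum_ip_i\big[G_t(w^i,\sigma^i)+J(\hat\sigma^i)\big].$$

Since all $p_i$ are positive, each nondecreasing sequence $H_{t,J^m}(w^i)$ has a finite limit $\kappa_i$. The sets $\{\sigma:G_t(w^i,\sigma)+J^m(\sigma)\le\kappa_i\}$ are nonempty, compact and nested. A point in their intersection shows that $H_{t,J}(w^i)\le\kappa_i$. □

### A.3. Proof of Proposition 1

Let $(y,s)$ be the given solution. For $t=T,\dots,1$ we construct functions $J_e$, $e\in E_t^-$. Each will be convex and piecewise linear on $[s_e^1,s_e^N]$, and infinite elsewhere.

When stage $t$ is reached, the functions $J_e$ with $e\in E_t^+$ are already defined, and they form a terminal cost $J$. Write $H_t=H_{t,J}$. The inputs $w_t^i$ form a chain. Lemma 2, with $\sigma^i=D_ty_t^i$ and $\hat\sigma^i=(s_e^i)_{e\in E_t^+}$, gives

$$\sum_ip_iH_t(w_t^i)\le\sum_ip_i\Big[b_t^\top y_t^i+\sum_{e\in E_t^+}J_e(s_e^i)\Big].\tag{7}$$

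In particular, each $H_t(w_t^i)$ is finite. Lemma 1 now supplies functions $J_e$, $e\in E_t^-$, and a separable convex function $\lambda_t$ such that

$$H_t(w_t)\le\sum_{e\in E_t^-}J_e(s_e)+\lambda_t(z_t)\qquad\text{for all }w_t\in[w_t^1,w_t^N],\tag{8}$$

with equality at each $w_t^i$. Let $\lambda=\sum_t\lambda_t$. Substitute these equalities into (7) and sum over $t$. Each link appears once on each side, which proves statement 3.

Given an input $w_t\in[w_t^1,w_t^N]$, let the policy send $\sigma=\sigma_{t,J}(w_t)$ and use the least-norm $y_t$ attaining $G_t(w_t,\sigma)$. Then

$$b_t^\top y_t+\sum_{e\in E_t^+}J_e(\sigma_e)=H_t(w_t)<\infty,\tag{9}$$

so each outgoing value lies in $[s_e^1,s_e^N]$. By (F1) and induction on $t$, all inputs stay in their boxes for every $z\in[\underline z,\bar z]$. Thus the policy satisfies (1).

Both selections are least-norm points of nonempty polyhedra with fixed matrices and right-hand sides continuous in $w_t$. They are therefore continuous, and hence bounded on the box. The decision $y_t$ depends only on $z_t$ and upstream blocks, so it respects $I_t$.

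Property (b) and induction give statement 1. Combining (8) with (9) and summing over $t$ gives statement 2. □

### A.4. Proof of Proposition 2

Let $Y$ be the polyhedron of all $(y,s)$ satisfying the first group of constraints in (5). Call the other two groups the link constraints.

*Step 1: prices.* Fix a link $e$, and take any multipliers of the correct signs for its constraints. Let $\alpha_j$ belong to the $j$-th tail-sum constraint, so that $\alpha_j\ge0$ for $j\ge2$. Let $\beta_j\ge0$ belong to $s_e^{j-1}-s_e^j\le0$, and put $\beta_1=\beta_{N+1}=0$. Define

$$\gamma_e^i=\sum_{j\le i}\alpha_j,\qquad\pi_e^i=\gamma_e^i+\frac{\beta_i-\beta_{i+1}}{p_i}.$$

After doing this for all links, the weighted sum of the link constraints is

$$L(y,s)=\sum_e\sum_ip_i\big(\gamma_e^i\,d_e^\top y_{o(e)}^i-\pi_e^is_e^i\big).$$

The sequence $\gamma_e^i$ is nondecreasing in $i$, and $\sum_{i\ge j}p_i(\pi_e^i-\gamma_e^i)=\beta_j$. For any convex $\varphi:\mathbb R\to\mathbb R$ with right derivative $\varphi'$, it follows that

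$$\sum_ip_i\big[\varphi(\pi_e^i)-\varphi(\gamma_e^i)\big]\ge\sum_ip_i\varphi'(\gamma_e^i)(\pi_e^i-\gamma_e^i)=\sum_{j\ge2}\big[\varphi'(\gamma_e^j)-\varphi'(\gamma_e^{j-1})\big]\beta_j\ge0.$$

Strassen's (1965) theorem states that two distributions in convex order admit a martingale coupling. So there is a pair $(X,X')$, distributed as $\gamma_e^i$ and $\pi_e^i$ under $p$, with $\mathbb E[X'\mid X]=X$. Given this pair, independently draw $i$ from $p$ conditioned on $\gamma_e^i=X$, and $j$ from $p$ conditioned on $\pi_e^j=X'$. The distribution $\Pi_e$ of $(i,j)$ has both marginals equal to $p$, and

$$\sum_j\Pi_e(i,j)\,\pi_e^j=p_i\gamma_e^i\qquad\text{for all }i.\tag{10}$$

*Step 2: the distribution.* Screened links lie on no cycle, so the links form a forest. Draw indices $(\tilde\imath_1,\dots,\tilde\imath_T)$ with probabilities

$$\prod_tp_{i_t}\ \prod_e\frac{\Pi_e(i_{o(e)},i_{h(e)})}{p_{i_{o(e)}}\,p_{i_{h(e)}}}.$$

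Summing out leaves one at a time shows that this is a probability distribution in which each index has law $p$. It also shows that, given all indices outside $B_e$, the index $\tilde\imath_{h(e)}$ has law $\Pi_e(i_{o(e)},\cdot)/p_{i_{o(e)}}$. Put $\tilde z_t=z_t^{\tilde\imath_t}$. By (F2), the distribution $\mathbb P$ of $\tilde z$ belongs to $\mathcal F^k$.

*Step 3: averaging a policy.* Take any feasible policy, with decisions $\tilde y_t$ and link values $\tilde s_e$ under $\mathbb P$. Define

$$y_t^i=\mathbb E[\tilde y_t\mid\tilde\imath_t=i],\qquad s_e^i=\mathbb E[\tilde s_e\mid\tilde\imath_{h(e)}=i].$$

Conditioning (1) on $\tilde\imath_t=i$ shows that $(y,s)\in Y$. Its cost in (5) equals the expected cost of the policy.

Since $e$ is screened, $\tilde s_e$ is a function of the indices outside $B_e$. Hence (10) gives

$$\mathbb E\big[\pi_e^{\tilde\imath_{h(e)}}\tilde s_e\big]=\mathbb E\big[\gamma_e^{\tilde\imath_{o(e)}}\tilde s_e\big].$$

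Summing over the links, we obtain $L(y,s)=0$.

*Step 4: duality.* If (5) were infeasible, Farkas' lemma would give multipliers with $L>0$ throughout $Y$. This contradicts Step 3.

If (5) has finite value $C$, choose optimal dual multipliers and let $\mathbb P^*$ be the distribution from Step 2. The cost plus $L$ is at least $C$ throughout $Y$. By Step 3, every feasible policy has expected cost at least $C$ under $\mathbb P^*$. □

### A.5. Proof of Theorem 1

Fix $x$ and $k$, and define three values, each equal to $\infty$ in case of infeasibility:

- $v_k^*$ is the infimum, over policies, of the worst-case expected recourse cost over $\mathcal F^k$.
- $v_k^R$ is the value of (5).
- $v_k^S$ is the infimum of $\sum_ip_i^k\sum_tb_t^\top y_t^{k,i}$ subject to the second and third groups of constraints in (6).

Recall from Section 2.1 that $v_k^*>-\infty$.

A solution for $v_k^S$ becomes a solution of (5), with the same cost, when we drop the points of probability zero and set $s_e^i=d_e^\top y_{o(e)}^i$. So $v_k^R\le v_k^S$.

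Conversely, apply Proposition 1 to a solution of (5) of cost $C$. By (F2), the resulting policy has worst-case expected cost at most $C$. Hence $v_k^*\le v_k^R$. Evaluating this policy at the $2n+1$ chain points gives sorted link values and weighted cost at most $C$. Hence $v_k^S\le v_k^R$. Altogether,

$$-\infty<v_k^*\le v_k^R=v_k^S.$$

If all links are screened, Proposition 2 gives $v_k^R\le v_k^*$, and the three values coincide.

The scenario is observed, so policies for different scenarios can be chosen separately. Take a feasible solution of (6) with scenario costs $C_k\le R_k^\top\omega$. The policies just constructed have worst-case expected recourse cost at most $\max_{q\in\mathcal Q}\sum_kq_kC_k\le\nu^\top\omega$. This proves part 1.

For part 2, if some $v_k^*$ is infinite, then both problems are infeasible at $x$. Otherwise the value of (3) at $x$ is $a^\top x+\max_{q\in\mathcal Q}\sum_kq_kv_k^S$. By linear programming duality over $\mathcal Q$, this is the value of (6) at $x$. □

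### A.6. Proof of Corollary 1

Consider full information. If each stage has at most one incoming link, then $B_e$ consists of $h(e)$ and its descendants. All of these come after $o(e)$, so $e$ is screened. If distinct links $e,f$ enter the same stage and $o(f)\le o(e)$, then $o(f)\in B_e\cap I_{o(e)}$.

Consider upstream information. Every member of $I_{o(e)}$ is connected to $o(e)$ without using $e$. So $e$ is screened exactly when $o(e)\notin B_e$, that is, when $e$ lies on no undirected cycle. The last claim follows from Theorem 1. □

### A.7. Proof of Theorem 2

Write $r(y,w)=(Uy-Vw,\,Dy)$. For $\zeta=(\eta,\theta)\in\mathcal L$ we have

$$\zeta^\top r(y,w)=-\eta^\top Vw.\tag{11}$$

Theorem 22.6 of Rockafellar (1970) states that a subspace either meets a given product of nonempty intervals, or its orthogonal complement has an elementary vector whose inner product with every point of that product is positive. Thus, for a nonempty box $\mathcal B$ and a vector $w$, either $r(y,w)\in\mathcal B$ for some $y$, or some elementary $\zeta\in\mathcal L$ satisfies

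$$\eta^\top Vw+\zeta^\top r>0\qquad\text{for all }r\in\mathcal B.\tag{12}$$

*Condition 2 implies (a).* Let $w^\wedge=w'\wedge w''$ and $w^\vee=w'\vee w''$. We may assume that $H_J$ is finite at both points. Let $y^\wedge,y^\vee$ be optimal decisions there, and let $\mathcal B$ be the smallest box containing $r^\wedge=r(y^\wedge,w^\wedge)$ and $r^\vee=r(y^\vee,w^\vee)$.

Suppose (12) holds with $w=w'$. Evaluating it at $r^\wedge$ and $r^\vee$ and using (11) gives

$$\eta^\top V(w'-w^\wedge)>0,\qquad\eta^\top V(w'-w^\vee)>0.$$

Then $V^\top\eta$ has entries of both signs, contrary to condition 2.

So some $y'$ has $r(y',w')\in\mathcal B$. For $y''=y^\wedge+y^\vee-y'$ we get $r(y'',w'')=r^\wedge+r^\vee-r(y',w')\in\mathcal B$. Both decisions are therefore feasible, and their total linear cost is that of $y^\wedge,y^\vee$. On each link, the two new values lie between the two old values and have the same sum. By convexity, the total terminal cost does not increase. This proves (a).

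*Condition 2 implies (b).* Let $w'\le w''$, and let $y',y''$ be optimal decisions with $Dy'=\sigma_J(w')$ and $Dy''=\sigma_J(w'')$. Put

$$(\Delta^1,\Delta^2)=r(y'',w'')-r(y',w'),\qquad\mathcal B=[-|\Delta^1|,|\Delta^1|]\times[0,|\Delta^2|].$$

Suppose (12) holds with $w=w''-w'$. At $r=0$ it shows that $V^\top\eta$ has a positive entry, so $\theta\le0$ by condition 2. At $r=(\Delta^1,|\Delta^2|)$ it gives, by (11), $\theta^\top(|\Delta^2|-\Delta^2)>0$. This is impossible.

So some $\xi$ has $r(\xi,w''-w')\in\mathcal B$. Let $\hat y'=(y'+y''-\xi)/2$ and $\hat y''=(y'+y''+\xi)/2$. The vectors $r(\hat y',w')$ and $r(\hat y'',w'')$ lie coordinatewise between $r(y',w')$ and $r(y'',w'')$, and have the same sum. As before, the new decisions are feasible and have no larger total cost, so both are optimal.

The same convexity argument gives $\|D\hat y'\|^2+\|D\hat y''\|^2\le\|Dy'\|^2+\|Dy''\|^2$. Least-norm minimizers are unique, so $D\hat y'=Dy'$ and $D\hat y''=Dy''$. Hence $\sigma_J(w'')-\sigma_J(w')=D\xi\ge0$.

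*Statement 1 implies condition 2.* Let an elementary vector $\zeta=(\eta,\theta)$ violate condition 2, and put $\rho=V^\top\eta$. After a change of sign, $\rho_l>0$ for some $l$, and at least one of the following holds:

(i) $\rho_{l'}<0$ for some $l'$;

(ii) $\theta_f>0$ for some link $f$.

Take $W=0$ and $b=2U^\top|\eta|$. Let $v^0$ equal $0$ on the support of $\eta$ and $-M$ elsewhere. Let $J_e(\sigma_e)=2|\theta_e\sigma_e|$ on $[-M,M]$ and $\infty$ outside. When treating case (ii), halve $J_f$.

For a feasible $y$, the cost including $J$ equals $2|\eta|^\top Vw$ plus a weighted sum of the terms $|\zeta_jr_j(y,w)|$. Every weight is $2$, except that link $f$ has weight $1$ in case (ii). Thus $G>-\infty$, and (11) gives

$$\psi(w):=H_J(w)-2|\eta|^\top Vw\ge|\rho^\top w|.$$

Because $\zeta$ is elementary, the coordinates of $r(y,w)$ on its support can take any values consistent with (11). We use finitely many such choices below, and take $M$ large enough that they satisfy all bounds involving $M$.

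In case (i), let $w'=-\rho_{l'}\mathbf 1_l$ and $w''=\rho_l\mathbf 1_{l'}$. Their meet and join are orthogonal to $\rho$, so $\psi$ vanishes at both. But $\psi(w')$ and $\psi(w'')$ are positive, so (a) fails.

In case (ii), $\psi(0)=0$, and every minimizer at $w=0$ has $\sigma_f=0$. At $w=\mathbf 1_l$, the bound $\psi\ge\rho_l$ is attained exactly when $\sigma_f=-\rho_l/\theta_f$ and the other coordinates on the support of $\zeta$ vanish. This value of $\sigma_f$ is negative, so (b) fails. □

### A.8. Proof of Theorem 3

We build stages from variables that share no constraints. There are three kinds, where $c\ge0$:

- A *relay* satisfies $y=c^\top w$ and is sent on a link.
- A *forecast* satisfies $-1\le y\le0$ and is sent on a link.
- A *penalty* has positive cost and is not sent on a link. It satisfies either $y\ge\pm(c^\top w-\beta)$, or $y\ge c^\top w-\beta$ and $y\ge0$.

Unused links have $d_e=0$. An elementary vector with $V^\top\eta\ne0$ is supported on two rows that belong to one variable. For a relay, $V^\top\eta$ and the nonzero entry of $-\theta$ are the same multiple of $c$ and $1$. For a penalty, $V^\top\eta$ is a multiple of $c$ and $\theta=0$. A forecast has $V^\top\eta=0$. So these stages satisfy condition 2 of Theorem 2.

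Give each stage one parameter with support $[0,1]$, mean $1/2$ and MAD bound $1/2$. The chain puts mass $1/2$ on the all-zero vector and on the all-one vector.

Let $e$ be unscreened and pick $u\in I_{o(e)}\cap B_e$. Take an undirected path from $h(e)$ to $u$ that avoids $e$, and let $m$ be its number of links. On each link $f$ of the path, relay $s_f=z_{o(f)}$ and charge $|s_f+z_{h(f)}-1|$ at stage $h(f)$. On $e$, send a forecast and charge $|s_e+z_{h(e)}|$ at stage $h(e)$. There are no other costs.

In (6), each path link costs $1$ at both points of positive probability. Let $s'\le s''$ be the forecasts at these two points. Their average penalty is $(|s'|+|s''+1|)/2\ge1/2$. So the value of (6) is at least $m+1/2$.

In (3), use the forecast $s_e=-z_u$. By the triangle inequality along the path, the total cost is at most

$$\sum_f\big(|z_{o(f)}+z_{h(f)}-1|+|z_{o(f)}-z_{h(f)}|\big)=\sum_f\max\{|2z_{o(f)}-1|,\,|2z_{h(f)}-1|\}\le m$$

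for every $z$. Hence the value of (3) lies in $[0,m]$. □

### A.9. Proof of Theorem 4

Let $c_1,\dots,c_T$ be positive integers, let $\beta$ be an integer, and put $M=\max_tc_t$. Use the parameters and the kinds of variables from Section A.8.

Each stage $t<T$ relays the total $S_t=S_{t-1}+c_tz_t$, where $S_0=0$, and sends a forecast $\varphi_{t+1}$. The first forecast is $\varphi_1=x\in[-1,0]$. Stage $t$ pays $M|z_t+\varphi_t|$. Stage $T$ also pays $(S_{T-1}+c_Tz_T-\beta)^+$. For independent fair bits $\tilde\xi_1,\dots,\tilde\xi_T$, define

$$\Phi_t(r)=\mathbb E\Big(r+\sum_{u>t}c_u\tilde\xi_u-\beta\Big)^+.$$

We claim that the optimal value is $MT/2+\Phi_0(0)$. The distribution of $\tilde\xi$ belongs to the ambiguity set. Under it, $\varphi_t$ is independent of $\tilde z_t$, so every policy has expected cost at least $MT/2+\Phi_0(0)$.

For the reverse inequality, let

$$\Delta_t=\Phi_t(S_{t-1}+c_t)-\Phi_t(S_{t-1})\in[0,M],\qquad\varphi_t=-\frac12-\frac{\Delta_t}{2M}.$$

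The function $z_t\mapsto M|z_t+\varphi_t|+\Phi_t(S_{t-1}+c_tz_t)$ is convex. It equals $M/2+\Phi_{t-1}(S_{t-1})$ at both $z_t=0$ and $z_t=1$, so it is at most this value on $[0,1]$. Summing over $t$ shows that the total cost is at most $MT/2+\Phi_0(0)$ for every $z$. This proves the claim.

The optimal values for $\beta$ and $\beta+1$ differ by $\Pr(c^\top\tilde\xi>\beta)$. Two optimal values therefore determine the number of $0$–$1$ solutions of $c^\top\xi\le\beta$. Computing this number is #P-hard (see Dyer and Frieze 1988). Hanasusanto et al. (2016) use a similar differencing step for stochastic programs. □

### A.10. Proof of Proposition 3

Write each equality as two inequalities. Let $(\eta,\theta)$ be elementary with $V^\top\eta\ne0$, and let $\pi_v$ be the net multiplier of the rows of node $v$. Then $\pi\ne0$, and after a change of sign $\pi$ has a positive entry. By the sign pattern of the columns of $A$,

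$$(A^\top\pi)_\alpha=0\quad\Longrightarrow\quad(A^\top\pi^+)_\alpha=0.$$

So every arc with $(A^\top\pi^+)_\alpha\ne0$ has $(A^\top\pi)_\alpha\ne0$. Such an arc must have a bound row or a link row in the support of $(\eta,\theta)$.

Construct $(\eta',\theta')\in\mathcal L$ as follows. For each node with $\pi_v>0$, use one of its rows in that support to produce the net multiplier $\pi_v$. For each arc with $(A^\top\pi^+)_\alpha\ne0$, use one of its bound or link rows in that support to cancel this quantity.

The new vector is nonzero, and its support lies within that of $(\eta,\theta)$. By minimality the two vectors are proportional. They agree at a positive entry of $\pi$, so they are equal. Hence $\pi\ge0$, which gives $V^\top\eta\ge0$. For a link carrying $A_{v\alpha}y_\alpha$, the construction gives $\theta_e\in\{0,-\pi_v\}$, so $-\theta\ge0$. □
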